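\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent\mbox{\bf Proof.}}{\mbox{$\dashv$}\bigskip}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\val}{\mathrm{val}}
\begin{document}
\begin{center}
{\Large\bf Optimal Epistemic Learning Programs}\\
How Much Recursion an Action Model Needs
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Ardeshir and Ramezanian showed that every finite $K45$ action
model is described, up to bisimilarity, by a recursive learning program.
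We determine how much recursion is needed. A game on the bisimulation
contraction of a model gives exactly the least number of recursion
variables in a program for it, and a variant gives the least nesting
depth. For a model with $n$ events both numbers are at most
$\lfloor n/2\rfloor$, whatever the number of agents. This bound is
attained for every $n$, using exponentially many agents. For a fixed set
of at least two agents the worst case is $\Theta(n)$. Two agents suffice
to make the hierarchy of learning programs strict at every level, and to
make the least number of variables NP-hard to compute. The lower bounds
hold even for programs that are only required to induce the same update.
\end{abstract}

\section{Introduction}

Recursion theory generates the computable functions from a few initial
functions and operations. Kleene's normal form theorem then says how
often the strongest operation is needed: one unbounded search is always
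enough. For information change in multi-agent systems, the first step
was taken by Ardeshir and Ramezanian~\cite{AR}. Their \emph{learning
programs} are built from tests by alternative, concurrent, wrong and
recursive learning. Their main theorem says that these programs describe
all finite $K45$ action models~\cite[Theorem 4.12]{AR}. This paper takes
the second step, and answers the question
\begin{quote}
how much \emph{recursive learning} is needed to describe a given action
model?
\end{quote}

Action models were introduced by Baltag, Moss and Solecki~\cite{BMS},
and learning operators by van Ditmarsch (see~\cite{DHK}). After~\cite{AR},
French, Hales and Tay~\cite{FHT} gave a language without recursion that
represents action models up to any prescribed modal depth. For exact
representation, the construction of~\cite{AR} assigns a variable to each
cluster of each agent. With $n$ events and $m$ agents there can be of the
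order of $mn$ clusters, and the construction does not aim at a minimum.
We prove the following for finite $K45$ action models.

\begin{itemize}
\item[1.] The least number of variables and the least nesting depth of a
program describing a given model are characterized by games. Optimal
programs can therefore be computed (Theorem~\ref{exact}). For
propositional preconditions we also find the minimum over all programs
that induce the same update (Theorem~\ref{function}).
\item[2.] Nesting depth $\lfloor n/2\rfloor$ is always enough, and some
model with $n$ events and at most $3^n$ agents needs
$\lfloor n/2\rfloor$ variables (Theorem~\ref{main}).
\item[3.] For a fixed number $m\geq 2$ of agents, the worst-case number
of variables is linear in $n$. It is at most $(1/3+o(1))n$, and our lower
constant tends to $1/4$ as $m$ grows (Theorem~\ref{fixed}).
\item[4.] Each connected graph $G$ with at least two vertices has a
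two-agent model for which the least number of variables is the tree-width
of $G$ plus one, and the least nesting depth is the tree-depth of $G$
(Theorem~\ref{main2}).
\end{itemize}

The strictness of the hierarchy of learning programs is stated
in~\cite[Theorem 4.15]{AR}. However, the model offered there as needing
two recursions can be described with one (Example~\ref{counter}). The
statement itself is true, and follows from item~4 with only two agents.

Section~\ref{bak} recalls action models and learning programs.
Section~\ref{game} introduces the game and relates it to programs.
Section~\ref{cost} contains the two main theorems, and
Section~\ref{conc} discusses related work and open questions. The proofs
are collected in the Appendix.

\section{Backgrounds}\label{bak}

\subsection{Action Models}

Let $A$ be a finite set of agents. Formulas are epistemic formulas over
$A$ and a countably infinite set of atoms. An action model is a tuple
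$N=\langle S,(\rightharpoonup_a)_{a\in A},pre\rangle$, where $S$ is a set
of events, each $\rightharpoonup_a$ is a binary relation on $S$, and
$pre$ assigns a formula to each event. We write
$a[e]=\{f\mid e\rightharpoonup_a f\}$. The model is $K45$ if its
relations are transitive and Euclidean, that is,
\[
f\in a[e]\quad\mbox{implies}\quad a[f]=a[e].
\]
It is $KD45$ if in addition no $a[e]$ is empty. \emph{All action models
in this paper are finite and $K45$.}

As in~\cite{AR}, a bisimulation between action models satisfies the back
and forth conditions, and relates only events with $KD45$-equivalent
preconditions. A model is \emph{reduced} if no two of its events are
bisimilar. The \emph{contraction} of a model is its quotient by
bisimilarity, and is reduced. If $(K,r)$ is bisimilar to $(N,s)$ and $N$
is reduced, then each event $x$ reachable from $r$ is bisimilar to a
unique event $h(x)$ of $N$, and
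\begin{equation}\label{hom}
h(r)=s,\qquad h(a[x])=a[h(x)]\quad\mbox{for all }a\in A.
\end{equation}

For a Kripke model $M$, the update $M\ast N$ consists of the pairs
$(w,e)$ with $(M,w)\models pre(e)$. Two pairs are $a$-related when both
coordinates are, and $(w,e)$ has the valuation of $w$. Two pointed action
models \emph{have the same epistemic function} if their actual
preconditions hold at the same $K45$ epistemic states, and at each such
state the two updates are bisimilar. We shall evaluate modal
preconditions only in $S5$ models, so the restriction to applicable
formulas made in~\cite{AR} does not affect our arguments.

\subsection{Learning Programs}

\begin{definition}[\cite{AR}]
Terms are given by the grammar
\[
\alpha::= X\ \mid\ ?\varphi\ \mid\ L_B(\alpha_1,\dots,\alpha_r)\ \mid\
\alpha_1\cap\alpha_2\ \mid\ \psi|_B\alpha_1\ \mid\ \mu X.\alpha_1 ,
\]
where $B\subseteq A$ and $r\geq1$. The last five forms have $group$ equal
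to $\emptyset$, $B\cup group(\alpha_1)$,
$group(\alpha_1)\cup group(\alpha_2)$, $B$ and $group(\alpha_1)$,
respectively. The precondition of $?\varphi$ is $\varphi$, that of
$\psi|_B\alpha_1$ is $\psi$, and that of the other compound forms is
$pre(\alpha_1)$. These rules must determine the group and precondition of
the body of each $\mu$, and a bound variable has those of its binder. The
two sides of $\cap$ must have disjoint groups and equal preconditions,
and $\psi|_B\alpha_1$ requires $B\subseteq group(\alpha_1)$. A
\emph{program} is a closed term.
\end{definition}

In~\cite{AR} the model of a term is built from the inside out, and
$\mu X$ identifies $X$ with the actual event of its body. We write the
outcome directly on the syntax tree, whose \emph{nodes} are the
occurrences of subterms. Only events created by $L_B$ ever receive an
arrow, so we keep these and the actual event.

\begin{definition}\label{sem}
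The model $(N_\alpha,s_\alpha)$ of a program $\alpha$ has an event
$s_\alpha$ with precondition $pre(\alpha)$. For each node
$\ell=L_B(\alpha_1,\dots,\alpha_r)$ it has events
$(\ell,1),\dots,(\ell,r)$, where $pre(\ell,i)=pre(\alpha_i)$. For
$b\in B$, let $i\sim^\ell_b j$ mean that $\alpha_i$ and $\alpha_j$ are
\emph{$b$-bisimilar}, that is, have the same $b$-successors up to
bisimilarity. The sets $a[t]$, for agents $a$ and nodes $t$, are the
least solution of
\[
\begin{array}{ll}
a[?\varphi]=\emptyset, &
a[\alpha_1\cap\alpha_2]=a[\alpha_1]\cup a[\alpha_2],\\[2pt]
a[\mu X.\alpha_1]=a[\alpha_1], & a[X]=a[\mbox{the binder of }X],\\[4pt]
a[\psi|_B\alpha_1]=\begin{cases}a[\alpha_1]&a\in B\\ \emptyset&a\notin B,\end{cases} &
a[\ell]=\begin{cases}\{(\ell,j)\mid j\sim^\ell_a1\}&a\in B\\ a[\alpha_1]&a\notin B.\end{cases}
\end{array}
\]
The set of $a$-successors of $s_\alpha$ is $a[\alpha]$. That of
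$(\ell,i)$ is $\{(\ell,j)\mid j\sim^\ell_a i\}$ if $a\in B$, and
$a[\alpha_i]$ otherwise.
\end{definition}

\begin{remark}{\em
When the arguments of $L_B$ contain variables, $b$-bisimilarity could be
tested before or after the variables are identified with their binders.
Our results do not depend on this choice. The lower bounds use only that
each $\sim^\ell_b$ is an equivalence relation. In the programs that we
construct, the $b$-successors to be compared lie in closed subterms
without $\mu$.}
\end{remark}

A program $\alpha$ \emph{describes} $(N,s)$ if $(N_\alpha,s_\alpha)$ is
bisimilar to $(N,s)$. It \emph{computes} $(N,s)$ if the two have the same
epistemic function. The \emph{depth} of $\alpha$ is the largest number of
binders on a branch of its syntax tree.

\begin{definition}
$\var(N,s)$ is the least number of distinct variables in a program that
describes $(N,s)$, where a variable may be bound many times. $\dep(N,s)$
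is the least depth of a program that describes $(N,s)$.
\end{definition}

Naming each variable after the nesting level of its binder shows that
$\var\leq\dep$. The class $\mathrm{kRLP}$ of~\cite{AR} allows $k$
dependent uses of $\mu$, two uses being dependent when they cannot share
a variable. Accordingly we take $\mathrm{kRLP}$ to be the class of
pointed models with $\var\leq k$. The condition $\dep\leq k$ is the other
natural reading, and both main theorems cover it too.

\section{Learning Programs as Strategies}\label{game}

Two features of the calculus save recursion. One operator $L_B$ can
produce a whole $S5$ part of a model, however many cycles it has. And one
variable $X$ can be used as $\psi|_aX$ for each agent $a$, so that it
names several parts of the model at once. The next definitions isolate
these features.

\begin{definition}
Let $N$ be an action model.
\begin{itemize}
\item A \emph{cluster} of agent $a$ is a pair $e^a=(a,a[e])$ with
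$a[e]\neq\emptyset$. Clusters are the $a$-components of~\cite{AR}.
\item Let $v=(a,C)$ be a cluster and $a\in B\subseteq A$. Let $D(v,B)$ be
the closure of $C$ under the relations of the agents in $B$. The group
$B$ is \emph{admissible} at $v$ if $f\in b[f]$ for all $f\in D(v,B)$ and
$b\in B$. The \emph{exits} of $(v,B)$ are the clusters $f^c$ with
$f\in D(v,B)$ and $c\notin B$.
\item A \emph{bundle} is a set of clusters with at most one cluster of
each agent. A \emph{store} with $k$ registers is a tuple
$\sigma=(\sigma_1,\dots,\sigma_k)$ of bundles. A cluster is \emph{stored}
if it belongs to some $\sigma_i$, and \emph{free} otherwise.
\end{itemize}
\end{definition}

The group $\{a\}$ is always admissible at $v=(a,C)$, and
$D(v,\{a\})=C$. If $B$ is admissible, then the relation of each $b\in B$
is an equivalence on $D(v,B)$.

\begin{definition}
The \emph{$k$-game} on $(N,s)$ is played by Builder (she) and Challenger
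(he). Challenger first chooses a cluster of the form $s^a$, and all $k$
registers are empty. At a position $(v,\sigma)$, consisting of a cluster
and a store, Builder makes one of two moves.
\begin{itemize}
\item[] \textsc{Learn}. She chooses a group $B$ admissible at $v$.
Challenger answers with a free exit $w$ of $(v,B)$. The new position is
$(w,\sigma)$.
\item[] \textsc{Bind}. She chooses a register $i$ and a bundle $\tau$
containing $v$, and replaces $\sigma_i$ by $\tau$, which gives a store
$\sigma'$. Challenger answers with some $w\in\tau$ such that either
$w=v$, or $w\notin\sigma_j$ for all $j\neq i$. The new position is
$(w,\sigma')$.
\end{itemize}
Builder wins a play if Challenger is at some point unable to choose. He
wins the infinite plays. In the \emph{write-once $k$-game}, Builder may
bind only to empty registers. We say that a player wins a game if that
player has a winning strategy.
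\end{definition}

\begin{example}{\em
In an $S5$ model the group $A$ is admissible everywhere and has no exits.
So Builder wins the $0$-game. This matches the result of~\cite{AR} that
$S5$ action models need no recursion.}
\end{example}

\begin{proposition}\label{synth}
If Builder wins the $k$-game on $(N,s)$, then a program with at most $k$
variables describes $(N,s)$. If she wins the write-once $k$-game, the
program can be chosen of depth at most $k$. In both cases it contains no
formulas other than preconditions of $N$.
\end{proposition}
\begin{proof} See the Appendix. \end{proof}

We prove the converse in a form that also applies to updates. An
\emph{inflation} of $(N_\alpha,s_\alpha)$ is a pointed action model
$(K,r)$ obtained by replacing each event by a finite, possibly empty, set
of copies with arbitrary preconditions. Two copies are $a$-related
exactly when their originals are, and $r$ is a copy of $s_\alpha$.

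\begin{proposition}\label{extract}
Let $N$ be reduced, and let $(N,s)$ be bisimilar to an inflation of
$(N_\alpha,s_\alpha)$. If $\alpha$ has at most $k$ variables, Builder
wins the $k$-game on $(N,s)$. If $\alpha$ has depth at most $k$, she wins
the write-once $k$-game.
\end{proposition}
\begin{proof} See the Appendix. \end{proof}

\begin{theorem}\label{exact}
For every pointed action model $(N,s)$ and every $k\geq0$,
\begin{itemize}
\item[1.] $\var(N,s)\leq k$ if and only if Builder wins the $k$-game on
the contraction of $(N,s)$;
\item[2.] $\dep(N,s)\leq k$ if and only if she wins the write-once
$k$-game on it.
\end{itemize}
Each of the two numbers, and a program attaining it, can be computed. For
fixed $A$ and $k$, both conditions are decidable in polynomial time once
it is known which preconditions of $N$ are equivalent.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Models that are not bisimilar may have the same epistemic
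function~\cite{ERS}. So computing a model could be cheaper than
describing it. Suppose that the preconditions of $N$ are propositional,
with atoms in a finite non-empty set $Q$. For a valuation $\nu$ of $Q$,
let $\chi_\nu$ be the conjunction of the literals true in $\nu$. Let
$N^Q$ have as events the pairs $(\nu,e)$ with $\nu\models pre(e)$. Put
$pre(\nu,e)=\chi_\nu$, and let $(\nu,e)\rightharpoonup_a(\nu',e')$
whenever $e\rightharpoonup_a e'$.

\begin{theorem}\label{function}
Let $N$ have propositional preconditions over $Q$, and let
$\nu_0\models pre(s)$. Among all programs that compute $(N,s)$, with
arbitrary epistemic formulas allowed in them, the least number of
variables is $\var(N^Q,(\nu_0,s))$ and the least depth is
$\dep(N^Q,(\nu_0,s))$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Call $N$ \emph{atomic} if, for a single set $Q$, all its preconditions
have the form $\chi_\nu$. Then $N^Q$ is isomorphic to $N$, so computing
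$(N,s)$ costs exactly as much as describing it. All lower bounds below
are proved for atomic models, and hence are lower bounds for epistemic
functions.

\section{Two Main Theorems}\label{cost}

Theorem~\ref{main} is the optimal form of the representation theorem in
terms of the number of events. Theorem~\ref{main2} shows that two agents
already give a strict hierarchy whose levels are hard to recognize.

\subsection{Optimal Representation of Action Models}

\begin{theorem}\label{main}
Every pointed $K45$ action model with $n$ events, over any finite set of
agents, is described by a program of depth at most $\lfloor n/2\rfloor$
that uses only the preconditions of the model. For every $n\geq1$ there
is an atomic $KD45$ model $(N,s)$ with $n$ events and at most $3^n$
agents such that
\[
\var(N,s)=\dep(N,s)=\lfloor n/2\rfloor .
\]
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Thus, when the set of agents may vary, the smallest models outside
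$\mathrm{kRLP}$ have exactly $2k+2$ events.

\begin{example}\label{counter}{\em
The proof of~\cite[Theorem 4.15]{AR} claims that the model of
\[
\mu X.L_a(\varphi|_b\,\mu Y.L_b(\psi|_aX\cap\psi|_cL_c(\theta|_bY)))
\]
is not in $\mathrm{1RLP}$ when $\varphi,\psi,\theta$ are inequivalent. Up
to bisimilarity this model has three events $x,y,z$, with preconditions
$\varphi,\psi,\theta$ and actual event $x$. Its non-empty successor sets
are
\[
a[x]=a[y]=\{x\},\quad b[x]=b[y]=b[z]=\{y\},\quad c[y]=c[z]=\{z\}.
\]
By Theorem~\ref{main} one variable is enough. In fact the three clusters
form one bundle, and the model is described with a single $\mu$ by
\[
\varphi|_{\{a,b\}}\,\mu X.\bigl(\varphi|_aL_a(\varphi|_bX)\ \cap\
\varphi|_bL_b(\psi|_aX\cap\psi|_cX)\ \cap\
\varphi|_cL_c(\theta|_bX)\bigr).
\]
So nested loops in a model do not by themselves force nested recursion.}
\end{example}

Let $V_m(n)$ be the largest value of $\var$ on models with $m$ agents and
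at most $n$ events. Part~2 of the next theorem shows that exponentially
many agents are necessary to force $\lfloor n/2\rfloor$ variables.

\begin{theorem}\label{fixed}
As $n\to\infty$, the following hold.
\begin{itemize}
\item[1.] $V_m(n)\geq cn$ for all $m\geq2$ and all large $n$, where $c>0$
is an absolute constant.
\item[2.] $V_m(n)\leq(\frac13+o(1))\,n$ whenever $\log m=o(n)$.
\item[3.] $V_m(n)\geq(\frac14-\frac1{2\sqrt m}-o(1))\,n$ for each fixed
$m\geq5$.
\end{itemize}
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

\subsection{The Hierarchy with Two Agents}

We write $\tw(G)$ for the tree-width of a graph $G$. The
\emph{tree-depth} $\td(G)$ of a connected graph is $1$ if $G$ has one
vertex. Otherwise it is $1+\min_u\max_{G'}\td(G')$, where $u$ ranges over
the vertices of $G$ and $G'$ over the components of $G-u$.

\begin{definition}\label{graphmodel}
Let $H$ be a connected bipartite graph with sides $V_a,V_b$ and at least
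one edge. The model $N[H]$ has agents $a,b$, and its events are the
ordered pairs of adjacent vertices. Let $C_u$ be the set of events with
first coordinate $u$. For an edge $uu'$ with $u\in V_a$ and $u'\in V_b$,
both $(u,u')$ and $(u',u)$ have $a$-successor set $C_u$ and $b$-successor
set $C_{u'}$. The events of $C_u$ have precondition $\chi_{\nu_u}$, where
the $\nu_u$ are distinct valuations of one set of atoms. Any event may be
taken as the actual one.

For a connected graph $G$ with $p\geq2$ vertices, $G^*$ is the following
bipartite graph. One side is $V_a=V(G)$. The other contains, for each
edge of $G$, $p$ new vertices called its \emph{midpoints}, each adjacent
to the two ends of the edge.
\end{definition}

\begin{theorem}\label{main2}
For every connected graph $G$ with at least two vertices, $N[G^*]$ is an
atomic two-agent $KD45$ model with
\[
\var(N[G^*])=\tw(G)+1\qquad\mbox{and}\qquad\dep(N[G^*])=\td(G).
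\]
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

\begin{corollary}\label{cor}
For every $k\geq1$ there is a two-agent $KD45$ model that is described by
a program of depth $k$, and is neither described nor computed by any
program with fewer than $k$ variables. Given an atomic two-agent $KD45$
model and a number $k$, deciding membership in $\mathrm{kRLP}$ is
NP-hard.
\end{corollary}
\begin{proof} See the Appendix. \end{proof}

\section{Concluding Remarks and Further Work}\label{conc}

\subsection{Related Works}

The calculus, the representation theorem and the hierarchy are due to
Ardeshir and Ramezanian~\cite{AR}. We also borrow from their treatment of
$S5$ models the device of tagging the arguments of $L_B$ so as to obtain
prescribed partitions. The language of French, Hales and Tay~\cite{FHT}
has choice and sequential composition but no recursion. Its
representation results hold up to a given modal depth, whereas ours hold
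up to full bisimilarity.

Our game is adapted from the \emph{entanglement} game of Berwanger and
Gr\"adel~\cite{BG}. The idea that pursuit strategies correspond to
fixed-point descriptions of a graph, with one cop for each variable, is
theirs. It underlies the variable hierarchy theorems for the modal
$\mu$-calculus~\cite{BGL} and the games $\mu$-calculus~\cite{BS}.
Entanglement is known to be linear on some graphs of degree
three~\cite{MMSS}, which parallels Theorem~\ref{fixed}(1). These results
do not give the cost of learning programs, because of three differences.
\begin{itemize}
\item[1.] A \textsc{Learn} move passes over a whole $S5$ part of the
model at no cost.
\item[2.] A register holds one cluster of every agent, while a cop
occupies one vertex.
\item[3.] Builder may store clusters that have not been visited, and
Challenger may then jump to them.
\end{itemize}
The first two account for the bound $\lfloor n/2\rfloor$, and the third
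for the exact match with tree-width.

Challenger's strategies follow the method of havens of Seymour and
Thomas~\cite{ST}. Splitting events along maximal consistent descriptions,
as in $N^Q$, is familiar from the work of van Eijck, Ruan and Sadzik on
action emulation~\cite{ERS}.

\subsection{Further Work}

For a large fixed number of agents, Theorem~\ref{fixed} leaves a gap
between the constants $1/4$ and $1/3$, which we have not closed.
Theorem~\ref{function} assumes propositional preconditions in the given
model. We do not know whether the least number of variables needed to
compute a model with modal preconditions is computable.

\section{Appendix}

\begin{proof}\textbf{\ref{synth}.}
Fix a winning strategy. Its tree of plays is finitely branching and has
no infinite branch, so it is finite. Working upwards from the leaves, we
attach a term $\beta_p$ to each position $p=(v,\sigma)$ of this tree. Let
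$v=(a,C)$, and put $\varphi=pre(s)$.

Let $w$ be an exit (if Builder learns at $p$) or a member of the bundle
(if she binds). If $w$ is a legal answer, let $\delta_w$ be the term of
the resulting position. Otherwise $w\in\sigma_j$ for some register $j$
that the move does not overwrite, and we let $\delta_w=X_j$.

If Builder binds $\tau$ to register $i$, put
\[
\beta_p=\mu X_i.\bigcap_{w=(c,C')\in\tau}\varphi|_c\,\delta_w .
\]
If she learns with $B$, list $D(v,B)$ as $f_1,\dots,f_r$ with $f_1\in C$.
Put $\beta_p=L_B(\gamma_1,\dots,\gamma_r)$, where
\[
\gamma_i=\ ?pre(f_i)\ \cap\ \bigcap_{b\in B}pre(f_i)|_b\,T_b^{\,j(b,i)}\
\cap\bigcap_{c\notin B,\ c[f_i]\neq\emptyset}pre(f_i)|_c\,\delta_{f_i^c}.
\]
Here we number the $b$-classes of $D(v,B)$, and $j(b,i)$ is the number of
the class of $f_i$. The tags $T^j_b$ are as follows.

If $B=\{a\}$, the factor with the tag is omitted. Then no $\gamma_i$ has
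$a$-successors, so all the $\gamma_i$ are $a$-bisimilar; and $D(v,B)=C$
is a single class. If $|B|\geq2$, then to define $T^j_b$ choose an agent
$b'\neq b$ and let $T_b^j=L_bL_{b'}L_b\cdots(?\varphi)$, with $j+1$
alternating operators. The longest path from the actual event of $T^j_b$
with labels $b,b',b,\dots$ has length $j+1$. So different values of $j$
give tags that are not $b$-bisimilar. In both cases the node
$\ell=\beta_p$ satisfies
\begin{equation}\label{tags}
i\sim^\ell_b i'\quad\mbox{if and only if}\quad
f_i\rightharpoonup_b f_{i'}\qquad(b\in B).
\end{equation}

Finally, let $\alpha=\ ?\varphi\cap\bigcap_a\varphi|_a\beta_{p_a}$, where
$a$ ranges over the agents with $a[s]\neq\emptyset$ and $p_a$ is the
initial position at $s^a$. An occurrence $\delta_w=X_j$ is bound by the
binder of the last \textsc{Bind} move to register $j$, and the bundle of
that move contains $w$. Hence $\alpha$ is closed, and the agent of $w$
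always belongs to the group of $\delta_w$. The conditions on $\cap$ hold
by construction. So $\alpha$ is a program with at most $k$ variables. The
binders on a branch correspond to the \textsc{Bind} moves of a play, so
in the write-once game the depth is at most $k$.

Put $g(s_\alpha)=s$, and $g(\ell,i)=f_i$ for the nodes $\ell$ that come
from \textsc{Learn} moves. Say that a node $t$ \emph{represents} a
cluster $(c,C')$ if $g$ is defined on all of $c[t]$ and $g(c[t])=C'$.

First, $\beta_p$ represents the cluster $v$ of $p$. For a \textsc{Learn}
move this follows from (\ref{tags}) and $a[f_1]=C$. For a \textsc{Bind}
move, $v$ is a legal answer and $a[\beta_p]=a[\delta_v]$, so it follows
by induction from the leaves.

Second, the binder of a move with bundle $\tau$ represents every
$w=(c,C')\in\tau$. We use induction on the number of binders above it.
Its $c$-successor set is $c[\delta_w]$. If $w$ is a legal answer, the
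first claim applies. Otherwise $\delta_w$ is a variable whose binder lies
strictly higher and has $w$ in its bundle, and the induction hypothesis
applies.

So every $\delta_w$ represents $w$. Together with (\ref{tags}), this
gives $g(c[x])=c[g(x)]$ for every agent $c$ and every $x$ in the domain
of $g$. Since $g$ preserves preconditions, its graph is a bisimulation.
\end{proof}

\begin{proof}\textbf{\ref{extract}.}
Let the variables of $\alpha$ be among $X_1,\dots,X_k$. For the statement
on depth, rename them so that a binder with $i-1$ binders above it binds
$X_i$. Let $(K,r)$ be the inflation, and let $h$ be as in~(\ref{hom}).

In Definition~\ref{sem}, $a[t]$ is empty whenever $a\notin group(t)$. So
at most one side of an intersection contributes to it. Each equation
therefore either gives $a[t]$ outright or refers it to one further node.
Call the resulting sequence of nodes the \emph{$a$-trace} of $t$. The set
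$a[t]$ is non-empty exactly when the trace ends at a node
$\ell=L_B(\dots)$ with $a\in B$, and then it is a class of $\sim^\ell_a$.

Let $\hat a[t]$ be the set of copies in $K$ of the events in $a[t]$. Call
$(t,a)$ \emph{live} if $\hat a[t]$ is non-empty and all its members are
reachable from $r$. Each $x\in\hat a[t]$ has $a[x]=\hat a[t]$. So for a
live pair,
\[
\val(t,a)=(a,h(\hat a[t]))
\]
is a cluster of $N$. Let $\val(t)$ be the bundle of all $\val(t,a)$ with
$(t,a)$ live. Define a store $\sigma^t$ by $\sigma^t_j=\val(u)$, where
$u$ is the nearest binder of $X_j$ strictly above $t$, and by
$\sigma^t_j=\emptyset$ if there is none. Call a live pair $(t,a)$
\emph{direct} if the $a$-trace of $t$ meets no variable.

\emph{Claim.} If $(t,a)$ is live but not direct, then
$\val(t,a)\in\sigma^t_j$ for some $X_j$ that occurs free in $t$.

Indeed, let $X_j$ be the first variable on the trace, and let $u$ be its
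binder. Up to this occurrence the trace descends the syntax tree from
$t$. If $u$ were on that segment, the trace would be periodic and $a[t]$
would be empty. So $u$ lies strictly above $t$, and it is the nearest
such binder of $X_j$. Since $a[t]=a[u]$, the claim follows.

Builder keeps the position in the form $(\val(t,a),\sigma^t)$ with
$(t,a)$ direct. An initial position has this form with $t=\alpha$, by
(\ref{hom}) and the claim. There are three cases.
\begin{itemize}
\item[1.] $t=\mu X_i.\beta$. She binds $\val(t)$ to register $i$, which
gives the store $\sigma^\beta$. Let the answer be $\val(t,c)$. Either
$c=a$, or the answer lies in no $\sigma^t_j$ with $j\neq i$. Since $X_i$
is not free in $t$, the pair $(t,c)$ is direct in both cases. She
continues with $(\beta,c)$.
\item[2.] $t=L_B(\alpha_1,\alpha_2,\dots)$ with $a\in B$. Let $\hat D$ be
the closure of $\hat a[t]$ in $K$ under the relations of $B$. It consists
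of reachable copies of events $(t,i)$, so $x\in b[x]$ for all
$x\in\hat D$ and $b\in B$. By (\ref{hom}), $h(\hat D)=D(\val(t,a),B)$ and
$B$ is admissible. She learns with $B$. An answer has the form $h(x)^c$,
where $c\notin B$ and $x\in\hat D$ is a copy of some $(t,i)$. Then
$c[x]=\hat c[\alpha_i]$, so $(\alpha_i,c)$ is live and the answer is
$\val(\alpha_i,c)$. It is free in $\sigma^t=\sigma^{\alpha_i}$, so
$(\alpha_i,c)$ is direct. She continues with this pair.
\item[3.] Otherwise she replaces $t$ by the next node on its $a$-trace,
which is a child of $t$. The position does not change.
\end{itemize}
In each case $t$ moves down the syntax tree, so every play is finite.
With the renaming for depth, register $i$ is empty in case~1.
\end{proof}

\begin{proof}\textbf{\ref{exact}.}
A model is an inflation of itself, so both equivalences follow from
Propositions~\ref{synth} and~\ref{extract}. Equivalence in $KD45$ is
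decidable, and from the equivalences between preconditions the
contraction is found in polynomial time. With $n$ events and $m$ agents,
either game has at most $mn(n+1)^{mk}$ positions. At each of them Builder
has at most $2^m+k(n+1)^m$ moves. Her objective is a reachability
objective, so the winner and a winning strategy can be found in time
polynomial in these numbers. By Theorem~\ref{main}, whose upper bound
uses only Proposition~\ref{synth}, it suffices to try the values
$k\leq n/2$.
\end{proof}

\begin{proof}\textbf{\ref{function}.}
Let $M_Q$ be the Kripke model whose worlds are the valuations of $Q$,
with all other atoms false and all relations universal. Regard an update
of $M_Q$ as an action model, by giving $(\nu,e)$ the precondition
$\chi_\nu$. Then $M_Q\ast N$ is $N^Q$. If $\alpha$ computes $(N,s)$, then
$(M_Q\ast N_\alpha,(\nu_0,s_\alpha))$ exists and is bisimilar to
$(N^Q,(\nu_0,s))$. It is also an inflation of $(N_\alpha,s_\alpha)$.
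Applying Propositions~\ref{extract} and~\ref{synth} to the contraction of
$N^Q$ gives both lower bounds.

Conversely, let $\beta$ be a program describing $(N^Q,(\nu_0,s))$ that is
optimal for the measure considered. By the same propositions we may
assume that all its formulas have the form $\chi_\nu$. Put
$\alpha=pre(s)|_{group(\beta)}\beta$. Let $M$ be a Kripke model, and let
$\nu_w$ be the valuation of $Q$ at a world $w$. The map
$(w,e)\mapsto(w,(\nu_w,e))$ is an isomorphism from $M\ast N$ to
$M\ast N^Q$. Suppose that $pre(s)$ holds at $w$. For each agent, the
successors of $(\nu_w,s)$ are those of $(\nu_0,s)$, and so they match the
successors of $s_\alpha$ up to bisimilarity. Relate $(w',x)$ in
$M\ast N_\alpha$ to $(w',y)$ in $M\ast N^Q$ whenever $x$ and $y$ are
bisimilar, and also relate $(w,s_\alpha)$ to $(w,(\nu_w,s))$. This is a
bisimulation, so $\alpha$ computes $(N,s)$.
\end{proof}

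All our strategies for Challenger rest on one lemma. Write
$v\Rightarrow w$ if $w$ is an exit of $(v,B)$ for every $B$ admissible at
$v$. A \emph{territory} for a store is a non-empty set $W$ of free
clusters such that from each member to each member, itself included,
there is a $\Rightarrow$-walk of positive length inside $W$. We say that
$W$ \emph{touches} $W'$ if they intersect, or if $v\Rightarrow w$ for
some $v\in W$ and $w\in W'$. A position $(v,\sigma)$ \emph{commands} $W$
if there is a $\Rightarrow$-walk from $v$ to $W$, possibly of length $0$,
all of whose terms after the first are free.

\begin{lemma}\label{pursuit}
Suppose that $(v,\sigma)$ commands a territory $W$ for $\sigma$. After a
\textsc{Learn} move, Challenger can reach a position that commands $W$.
After a \textsc{Bind} move producing $\sigma'$, he can reach a position
that commands any given territory $W'$ for $\sigma'$ that $W$ touches.

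In particular, he wins if every store $\sigma$ has a territory
$W(\sigma)$, each of these touches each other one, and some initial
position commands the territory of the empty store.
\end{lemma}
\begin{proof}
After \textsc{Learn}, he extends the walk inside $W$ so that it has
positive length, and answers with its second term.

Suppose that Builder binds $\tau$. He extends the walk inside $W$, and
then by at most one more step, so that it ends in $W'$. All terms other
than the first and the last are free in $\sigma$. The first term is in
$\tau$, and the last is not, because it is free in $\sigma'$. He answers
with the last term that lies in $\tau$. It is $v$ or is free in $\sigma$,
so the answer is legal. All later terms are free in $\sigma'$.
\end{proof}

\begin{proof}\textbf{\ref{main}.}
\emph{Upper bound.} The \emph{support} of a cluster $(a,C)$ is
$\{e\mid a[e]=C\}$. It contains $C$, and different clusters of one agent
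have disjoint supports. Call a cluster \emph{proper} if its support has
at least two events. Each agent has at most $\lfloor n/2\rfloor$ proper
clusters.

An improper cluster has the form $(a,\{f\})$, with support $\{f\}$. Let
$B_f$ be the set of agents $b$ for which $(b,\{f\})$ is an improper
cluster. This group is admissible at $(a,\{f\})$, with closure $\{f\}$.
An exit $f^c$ has $f$ in its support, and $c\notin B_f$. So every exit is
proper.

Suppose that the proper clusters are partitioned into bundles, and that
each bundle is assigned a register. The \emph{standard strategy} for
these data is as follows.
\begin{itemize}
\item At a free improper cluster $(a,\{f\})$, learn with $B_f$.
\item At a free proper cluster, bind its bundle to the assigned register.
If the answer is a cluster of agent $c$, then learn with $\{c\}$.
\end{itemize}
The initial cluster is free, and so is every answer to \textsc{Learn}. So
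the strategy is well defined. Among any three consecutive moves, at least
one is a \textsc{Bind}.

Now number the proper clusters of each agent. Let $\tau_i$ consist of the
clusters with number $i$, and assign it register $i$, for
$i\leq\lfloor n/2\rfloor$. Once $\tau_i$ is bound, its members are never
free again. So each register is written at most once, and every play is
finite. Proposition~\ref{synth} gives the program.

\emph{Lower bound.} The case $n=1$ is trivial. Let $n\geq2$ and
$q=\lfloor n/2\rfloor$. Take a set $S$ of $n$ events with distinct
preconditions $\chi_\nu$; the model will then be reduced. Take one agent
$c$ for each ordered partition $(U_1,U_2,U_3)$ of $S$ into possibly empty
sets of size at most $n/2$. For this agent, list $S$ as $x_1,\dots,x_n$,
with $U_1$ first, then $U_2$, then $U_3$. The \emph{arcs} of $c$ are the
$q$ disjoint pairs
\[
x_{n-q+i}\to x_i\qquad(1\leq i\leq q).
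\]
A part containing both ends of an arc would have at least $n-q+1>n/2$
elements. So every arc of $c$ leads from a later part to an earlier one.

Put $c[e]=\{f\}$ if $e\to f$ is an arc of $c$, and $c[e]=\{e\}$ if no arc
of $c$ leaves $e$. This is a $KD45$ model. We identify the arc $e\to f$
of $c$ with the cluster $(c,\{f\})$. A group admissible at this cluster
contains no agent with an arc leaving $f$. Hence $v\Rightarrow w$
whenever the arc $w$ starts where the arc $v$ ends.

Let $\sigma$ be a store with $k<q$ registers, and consider the digraph on
$S$ formed by the free arcs. We claim that it has a strongly connected
component with more than $n/2$ events. Suppose not. Order the components
so that all free arcs between different components go forwards. Let $U_2$
be the first component at which the running total of events exceeds
$n/2$. Let $U_1$ and $U_3$ be the unions of the earlier and of the later
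components. Then $(U_1,U_2,U_3)$ is an agent. Its $q$ arcs all go
backwards, so they are all stored. But $\sigma$ holds at most $k$
clusters of one agent, a contradiction.

The large component has at least two events, so the free arcs inside it
form a territory $W(\sigma)$. For two stores $\sigma,\sigma'$, the large
components share an event. Some arc of $W(\sigma)$ enters this event and
some arc of $W(\sigma')$ leaves it, so $W(\sigma)$ touches $W(\sigma')$.
Choose $s$ in the large component of the empty store. An arc leaving $s$
inside this component is a possible initial cluster. By
Lemma~\ref{pursuit}, Challenger wins the $k$-game. So $\var(N,s)\geq q$
by Proposition~\ref{extract}.
\end{proof}

We use the following theorem of Seymour and Thomas~\cite{ST}. If
$\tw(G)\geq t$, then there is a \emph{haven} $\eta$, which assigns to
each set $Z$ of at most $t$ vertices the vertex set $\eta(Z)$ of a
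component of $G-Z$, in such a way that any two of its values intersect or
are joined by an edge.

\begin{lemma}\label{bip}
$N[H]$ is a reduced atomic $KD45$ model. Its clusters correspond to the
vertices of $H$. Only one-agent groups are admissible, and the exits of a
vertex are its neighbours. Moreover $\var(N[H])\geq\tw(H)/2$.
\end{lemma}
\begin{proof}
The clusters are $(a,C_u)$ for $u\in V_a$ and $(b,C_u)$ for $u\in V_b$,
and the $KD45$ conditions are immediate. An event $(u,u')$ is determined
by its precondition and those of its successors, so the model is reduced.
No event is its own successor for both agents. This gives the statements
on groups and exits.

Let $2k<t=\tw(H)$, and take a haven $\eta$. A store with $k$ registers
holds a set $Z$ of at most $t-1$ vertices. If $\eta(Z)$ were a singleton
$\{u\}$, all neighbours of $u$ would lie in $Z$. Then $\eta(Z\cup\{u\})$
could neither meet $\{u\}$ nor be joined to it. So $\eta(Z)$ is connected
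and has at least two vertices, and is therefore a territory. As $H$ is
connected, every initial position commands $\eta(\emptyset)$. Now apply
Lemma~\ref{pursuit} and Proposition~\ref{extract}.
\end{proof}

\begin{proof}\textbf{\ref{fixed}.}
\emph{Part 1.} Expanders have linear tree-width (see~\cite{GM}). Thus
there is $\varepsilon>0$ such that, for all large even $p$, some
connected cubic graph on $p$ vertices has tree-width at least
$\varepsilon p$. Subdivide each edge once. The resulting bipartite graph
$H$ has $3p$ edges and no smaller tree-width. So $N[H]$ has $6p$ events,
and $\var(N[H])\geq\varepsilon p/2$ by Lemma~\ref{bip}. Further agents
with empty relations do not change the game.

\emph{Part 2.} Fix $l\geq1$, and give each event an independent uniform
string in $\{0,1\}^l$. The \emph{address} of a proper cluster is the
longest common prefix of the strings in its support. Let $z$ have length
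$j<l$. A cluster whose support has $d\geq2$ events gets address $z$ with
probability
\[
2^{-jd}(1-2^{1-d})\leq 4^{-j}\,d/4 .
\]
The supports of the clusters of one agent are disjoint. So the number of
its proper clusters with address $z$ is a sum of at most $n/2$
independent indicators, with mean at most $4^{-j}n/4$. For $z$ of length
$l$ the mean is at most $4^{-l}n/2$. By Hoeffding's
inequality~\cite{Hoe}, such a sum exceeds its mean by more than $\Delta$
with probability at most $\exp(-4\Delta^2/n)$.

Take $\Delta=\sqrt{n\ln(2^{l+1}m)}$. There are fewer than $2^{l+1}m$
pairs of an agent and an address, so we can fix strings for which no such
excess occurs. Let $k_j$ be the largest number of proper clusters with
one agent and one address of length $j$. Then
\[
k=\sum_{j=0}^{l}k_j\ \leq\ \frac n3+\frac{4^{-l}n}{2}+(l+1)\Delta .
\]
Reserve $k_j$ registers for level $j$. For each address of length $j$,
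divide its clusters into at most $k_j$ bundles, and assign these to
distinct registers of level $j$. Builder plays the standard strategy from
the proof of Theorem~\ref{main}.

Consider two successive \textsc{Bind} moves. Let $(c,C)$ be the answer to
the first. The next cluster has the form $f^{c'}$ with $f\in C$. If it is
improper, the one after it is proper and has the form $f^{c''}$. So $f$
lies in the support of a member of each of the two bundles. Hence one of
their addresses is a prefix of the other.

Suppose that a play is infinite. Let $j$ be the least level at which she
binds infinitely often. From some time on, all addresses bound have
length at least $j$, and so they have the same prefix $z$ of length $j$.
From then on, the registers of level $j$ receive only bundles with
address $z$. Such a bundle is never overwritten, and so is never bound
again. This contradicts the choice of $j$. Thus $\var\leq k$ by
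Proposition~\ref{synth}. If $\log m=o(n)$, then $\Delta=o(n)$ for each
fixed $l$. Since $l$ is arbitrary, part~2 follows.

\emph{Part 3.} We may assume that $n$ is even and large. Choose $m$
independent uniform perfect matchings on a set $S$ of $n$ events, one for
each agent. By Friedman's theorem for this model of random regular
multigraphs~\cite{Fri}, for fixed $m\geq3$ and $\varepsilon>0$ the second
largest adjacency eigenvalue of their union is at most
$2\sqrt{m-1}+\varepsilon$, with probability tending to $1$. We use the
bound $2\sqrt m$.

The union of two of the matchings consists of cycles, a double edge
counting as a cycle. Reveal the second matching edge by edge. When $2i$
points remain unmatched, the next edge closes a cycle with probability
$1/(2i-1)$. So the expected number of cycles is at most $1+\ln n$. By
Markov's inequality, we can fix matchings that satisfy the eigenvalue
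bound and have at most $E=m^2(1+\ln n)$ two-agent cycles in total. Delete
one edge of each such cycle.

Put $a[e]=\{e,f\}$ if $ef$ is a remaining edge of agent $a$, and
$a[e]=\emptyset$ if there is no such edge. Give the events distinct
preconditions $\chi_\nu$. This is a reduced $K45$ model, whose clusters
are the remaining edges, labelled by their agents. The remaining edges of
any two agents form paths, and an end of such a path has no successor for
one of the two agents. So only one-agent groups are admissible, and
$v\Rightarrow w$ for any two distinct clusters with a common event.

By the eigenvalue bound, every $U\subseteq S$ is joined to its complement
by at least $(m-2\sqrt m)|U|(n-|U|)/n$ of the original edges~\cite{AM}.
Suppose that all components of the graph of free edges have at most $n/2$
events. Summing over the components, we find at least $(m-2\sqrt m)n/4$
original edges between different components. Each of them is deleted or
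stored. So if
\[
km+E<(m-2\sqrt m)\,n/4,
\]
then every store with $k$ registers leaves a component with more than
$n/2$ events. This component has at least two edges, and its edges form a
territory. Any two such components share an event, so their territories
touch. Choose $s$ in the large component of the empty store. By
Lemma~\ref{pursuit} and Proposition~\ref{extract},
\[
\var(N,s)\geq\Bigl(\frac14-\frac1{2\sqrt m}\Bigr)n-m(1+\ln n),
\]
which proves part~3.
\end{proof}

\begin{proof}\textbf{\ref{main2}.}
By Lemma~\ref{bip} and Theorem~\ref{exact}, we may play the games on the
graph $G^*$. A bundle contains at most one vertex of $G$ and at most one
midpoint. Let $p=|V(G)|$.

\emph{Lower bounds.} Let $k<p$, so that each edge of $G$ always has a
free midpoint. Let $U\subseteq V(G)$ be a non-empty set of free vertices
that is connected in $G$. Then $U$, together with the free midpoints
adjacent to it, is a territory $W(U,\sigma)$. If $U$ and $U'$ intersect,
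then $W(U,\sigma)$ touches $W(U',\sigma')$. The same holds if they are
joined by an edge of $G$, since a midpoint of that edge lies in
$W(U,\sigma)$ and is adjacent to $U'$. For the empty store and $U=V(G)$,
the territory is all of $G^*$.

Let $k\leq\tw(G)$, so that $k<p$. Take a haven $\eta$ of $G$, and use
$U=\eta(Z)$, where $Z$ is the set of stored vertices of $G$. By
Lemma~\ref{pursuit}, Challenger wins the $k$-game.

Now let $k<\td(G)$, so that again $k<p$. In the write-once game
Challenger starts with $U=V(G)$. He keeps command of $W(U,\sigma)$, for a
set $U$ such that $\td(G[U])$ exceeds the number of empty registers.
Suppose that Builder stores some $u\in U$. A register was empty, so
$\td(G[U])\geq2$. Some component of $G[U]-u$ then has tree-depth at least
$\td(G[U])-1$, and he replaces $U$ by it. After any other move he keeps
$U$. By Lemma~\ref{pursuit} he can always answer, so he wins.

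\emph{Upper bounds.} Suppose that a vertex $u(U)\in U$ has been chosen
for each non-empty connected $U\subseteq V(G)$. Let $\partial U$ be the
set of vertices of $G$ outside $U$ with a neighbour in $U$. Builder plays
in rounds. At the start of a round she has a connected set $U$ such that
$\partial U$ is stored, and the current cluster is a midpoint of an edge
with an end in $U$. She begins with $U=V(G)$, after one \textsc{Learn}
move if the initial cluster is not a midpoint.

In a round, she binds the current midpoint together with $u(U)$, to a
register chosen so that $\partial U$ remains stored. If Challenger
answers $u(U)$, she learns. Unless he has lost, the current cluster is
again a midpoint of an edge with an end in $U$. Both ends of this edge
lie in $U\cup\partial U$. If neither lies in $U-\{u(U)\}$, both are
stored, and she wins by learning. Otherwise she starts a new round with
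the component $U'$ of $G[U]-u(U)$ that contains an end. This is possible
because $\partial U'\subseteq\partial U\cup\{u(U)\}$. As $U$ shrinks, the
play is finite.

If $u(U)$ attains the minimum in the definition of $\td(G[U])$, there are
at most $\td(G)$ rounds. Using a new register in each round, she wins the
write-once $\td(G)$-game.

For the other bound, root a tree decomposition of $G$ of width $\tw(G)$.
The \emph{top} of a vertex is the bag nearest the root that contains it.
Let $u(U)$ be a vertex of $U$ whose top is nearest the root. The bags
that meet $U$ form a subtree, whose root is the top of $u(U)$. During
play, each $x\in\partial U$ was chosen in an earlier round from a
superset of $U$. So the top of $x$ is at least as near the root as the
top of $u(U)$. Also $x$ occurs in a bag of the subtree, because it has a
neighbour in $U$. Hence $x$ belongs to the top of $u(U)$. This bag
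therefore contains $\partial U\cup\{u(U)\}$, so
$|\partial U|\leq\tw(G)$. With $\tw(G)+1$ registers she can keep one
register for each vertex of $\partial U$ and overwrite another.
\end{proof}

\begin{proof}\textbf{\ref{cor}.}
For $k\geq2$, the complete graph on $k$ vertices has tree-width $k-1$ and
tree-depth $k$, so Theorem~\ref{main2} gives $\var=\dep=k$. For $k=1$,
take $N[H]$ where $H$ is a single edge. It has two events, so
$\var=\dep=1$ by Lemma~\ref{bip} and Theorem~\ref{main}. These models are
atomic, so Theorem~\ref{function} extends the lower bounds to programs
that compute them.

Given a connected graph $G$ and a number $t$, deciding whether
$\tw(G)\leq t$ is NP-hard~\cite{ACP}. The model $N[G^*]$ has
$4|V(G)||E(G)|$ events and can be built in polynomial time. By
Theorem~\ref{main2}, it belongs to $\mathrm{(t+1)RLP}$ exactly when
$\tw(G)\leq t$.
\end{proof}

\end{document}
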